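# A primal-dual correction step for monotone inclusions with any extrapolation parameter and any step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** Cai, Han and Xu proved convergence of a corrected first-order primal-dual algorithm under an inequality linking the extrapolation parameter to the two step sizes. We remove this inequality by changing the correction. If its two step lengths are below explicit bounds, the new algorithm converges for every real extrapolation parameter and all positive step sizes. This holds for every solvable finite-dimensional inclusion with two linearly coupled maximal monotone operators. For this class of inclusions we also find a necessary and sufficient condition on the step lengths. An anchored variant, run for a number $n$ of iterations fixed in advance, ends with a residual of order $1/n$.

**Keywords** Saddle-point problems · Primal-dual · Correction step · Monotone inclusions

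## 1 Introduction

Given nonempty closed convex sets $\mathcal X\subseteq\mathbb R^L$ and $\mathcal Y\subseteq\mathbb R^N$, matrices $A\in\mathbb R^{N\times L}$ and $B\in\mathbb R^{N\times N}$, a vector $b\in\mathbb R^N$ and $\nu>0$, our model problem is

$$\min_{y\in\mathcal Y}\max_{x\in\mathcal X}\ \Phi(x,y):=\langle y,Ax\rangle+\frac\nu2\|By-b\|^2. \tag{1.1}$$

Total variation image restoration is a standard instance. The saddle points of (1.1) are the solutions of

$$A^Ty\in\mathcal P(x),\qquad -Ax\in\mathcal Q(y), \tag{1.2}$$

where $\mathcal P=N_{\mathcal X}$ and $\mathcal Q=N_{\mathcal Y}+\nu B^T(B\,\cdot-b)$, and $N_{\mathcal X},N_{\mathcal Y}$ are the normal cone operators. In this paper $\mathcal P$ and $\mathcal Q$ may be any maximal monotone operators, and we always assume that (1.2) has a solution. The methods discussed below are built on the following step.

**Algorithm 1.1: The primal-dual predictor.** Fix $\tau,\sigma>0$ and $\theta\in\mathbb R$. From $u^k=(x^k,y^k)$, compute $\tilde u^k=(\tilde x^k,\tilde y^k)$ by

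$$\begin{cases}\tilde x^k=(I+\tau\mathcal P)^{-1}(x^k+\tau A^Ty^k),\\ \bar x^k=\tilde x^k+\theta(\tilde x^k-x^k),\\ \tilde y^k=(I+\sigma\mathcal Q)^{-1}(y^k-\sigma A\bar x^k).\end{cases} \tag{1.3}$$

Throughout, $a>0$ is a number with $\tau\sigma\|A^TA\|\le a^2$.

For convex-concave problems, Chambolle and Pock [6] proved convergence of the uncorrected iteration $u^{k+1}=\tilde u^k$ when $\theta=1$ and $a^2<1$. The bound was later raised to $4/3$, see [13]. Banert, Upadhyaya and Giselsson [3] obtained the tight bound $a^2<4/(1+2\theta)$ for $\theta>1/2$, and Upadhyaya [20] gave a bound for $0<\theta\le1/2$.

A correction step widens the range of $\theta$. He and Yuan [10] covered $\theta\in[-1,1]$ under the condition $(1+\theta)^2a^2<4$. Cai, Han and Xu [5] covered every real $\theta$ under the condition

$$\frac{(1+\theta)^2}{4}\,\tau\sigma\|A^TA\|<1+\sigma\nu\lambda_{\min}(B^TB). \tag{1.4}$$

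Their argument uses the quadratic term in (1.1). These two conditions leave the step sizes free only at $\theta=-1$, where the two resolvents are evaluated independently, as in projective splitting [2].

The correction closest to ours is that of He, Ma, Xu and Yuan [9], who require $\theta\in[0,1]$ and $(1-\theta+\theta^2)a^2<1$. Their condition was improved in [11]. Related methods for monotone inclusions are given in [7,12]. These results all keep a bound on the step sizes. Tapia-Riera, Castera and Papadakis [19] allow large steps for $\theta\ge0$ by relaxing one variable. They need strong concavity in the extrapolated variable, which (1.1) does not have.

We study the correction

$$\begin{cases}x^{k+1}=x^k-\alpha(x^k-\tilde x^k),\\ y^{k+1}=y^k-\rho(y^k-\tilde y^k)+\delta\sigma A(x^k-\tilde x^k),\end{cases} \tag{1.5}$$

which is that of [9] when $\alpha=\rho=1$ and $\delta=1-\theta$. We prove the following.

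- For **every $\theta\in\mathbb R$ and all $\tau,\sigma>0$**, the iterates converge to a solution of (1.2), provided that
$$0<\alpha\le\frac1{1+a^2},\qquad 0<\rho\le\frac{\alpha}{3(1+|\theta|)\max\{1,a\}},\qquad \delta=\alpha-\theta\rho. \tag{1.6}$$
For (1.1), the ergodic primal-dual gap on bounded sets is $O(1/n)$.
- Among all $\alpha,\rho\in(0,2)$ and $\delta\ge0$, we determine exactly those that give convergence for every problem (1.2) with $\tau\sigma\|A^TA\|\le a^2$.
- With the same parameters, an anchored version of (1.5) with a preassigned number $n$ of iterations has final residual $O(1/n)$. The constant depends neither on the dimensions nor on $\mathcal P,\mathcal Q$.

Thus the convergence theorem of [5] extends beyond both (1.4) and the structure of (1.1). A plain relaxation $u^{k+1}=u^k-\rho(u^k-\tilde u^k)$ cannot achieve this. It can diverge on (1.1) whenever $\theta\le-1$, and it can fail on (1.2) unless $\theta=1$ and $a<2$.

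Section 2 collects the facts we need about the predictor. Section 3 presents the algorithm, its convergence and its rates. Section 4 gives the examples that establish necessity, and Section 5 concludes.

## 2 Preliminaries

Set

$$T(u):=\begin{pmatrix}\mathcal P(x)-A^Ty\\ \mathcal Q(y)+Ax\end{pmatrix},\qquad M:=\begin{pmatrix}\frac1\tau I&A^T\\ \theta A&\frac1\sigma I\end{pmatrix},$$

so that (1.2) reads $0\in T(u)$. Write $d(u):=u-\tilde u$, where $\tilde u$ is the predictor computed from $u$, and put $d^k:=d(u^k)$. The correction of [5] is

$$u^{k+1}=u^k-\gamma\,\frac{\langle d^k,\widetilde Md^k\rangle}{\|\widehat Md^k\|^2}\,\widehat Md^k,\qquad\gamma\in(0,2), \tag{2.1}$$

where $\widetilde M$ and $\widehat M$ are obtained by adding $\nu B^TB$ and $2\nu B^TB$, respectively, to the lower right block of $M$. Condition (1.4) makes the numerator positive definite.

Replace $x,y,A$ by $x/\sqrt\tau$, $y/\sqrt\sigma$, $\sqrt{\tau\sigma}A$, and replace $\mathcal P,\mathcal Q$ by $\sqrt\tau\,\mathcal P(\sqrt\tau\,\cdot)$, $\sqrt\sigma\,\mathcal Q(\sqrt\sigma\,\cdot)$. This turns (1.3) and (1.5) into the same steps with unit step sizes. From now on we therefore assume

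$$\tau=\sigma=1,\qquad\|A\|\le a.$$

In the original variables, $\|u\|^2$ below stands for $\|x\|^2/\tau+\|y\|^2/\sigma$. The letters $c$ and $C$ denote positive constants that depend only on $\theta,a,\alpha,\rho$ and may change from line to line.

To any pair $u=(x,y)$, $d=(p,q)$ we attach the vectors

$$\tilde x:=x-p,\quad\tilde y:=y-q,\quad\xi:=p+A^Ty,\quad\eta:=q-Ax+(1+\theta)Ap. \tag{2.2}$$

They satisfy $Md=(\xi-A^T\tilde y,\ \eta+A\tilde x)$, and hence

$$\Gamma(u,d):=\langle\xi,\tilde x\rangle+\langle\eta,\tilde y\rangle=\langle u-d,Md\rangle. \tag{2.3}$$

Define the closed cone

$$\mathcal C:=\{(u,d):\ \langle\xi,\tilde x\rangle\ge0,\ \langle\eta,\tilde y\rangle\ge0\}.$$

Recall from [4] that an everywhere defined map $J$ is the resolvent of a maximal monotone operator if and only if it is firmly nonexpansive, or equivalently, $2J-I$ is nonexpansive. The inclusion $Md(u)\in T(\tilde u)$ in the next lemma is due to He and Yuan [10].

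**Lemma 2.1**

(i) *We have $d=d(u)$ if and only if $\xi\in\mathcal P(\tilde x)$ and $\eta\in\mathcal Q(\tilde y)$. In particular $Md(u)\in T(\tilde u)$, and $d(u)=0$ if and only if $u$ solves (1.2).*

(ii) *For all $u,u'$ we have $(u-u',d(u)-d(u'))\in\mathcal C$. On $\mathcal C$ we have $\|d\|\le C\|u\|$. Hence $d(\cdot)$ is Lipschitz continuous.*

(iii) *If $(u,d)\in\mathcal C$, then there are maximal monotone $\mathcal P,\mathcal Q$ with linear resolvents for which $d=d(u)$.*

*Proof* By (2.2),

$$\tilde x+\xi=x+A^Ty,\qquad\tilde y+\eta=y-A(\tilde x+\theta(\tilde x-x)).$$

These are the arguments of the resolvents in (1.3), which gives (i).

The first claim in (ii) follows from (i), monotonicity and the linearity of (2.2). On $\mathcal C$ we have $\|\tilde x\|\le\|\tilde x+\xi\|\le C\|u\|$, and then $\|\tilde y\|\le\|\tilde y+\eta\|\le C\|u\|$. This gives the second claim.

For (iii), note that $\|\tilde x-\xi\|\le\|\tilde x+\xi\|$. So some linear map $R$ with $\|R\|\le1$ sends $\tilde x+\xi$ to $\tilde x-\xi$. Then $(I+R)/2$ is a resolvent sending $\tilde x+\xi$ to $\tilde x$. The same construction applies to $(\tilde y,\eta)$. □

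## 3 The algorithm and its convergence

Throughout this section,

$$\alpha,\rho\in(0,2),\qquad\delta=\alpha-\theta\rho\ge0. \tag{3.1}$$

**Algorithm 3.1** Starting from any $u^0$, repeat (1.3) and (1.5). That is,

$$u^{k+1}=u^k-Gd^k,\qquad G:=\begin{pmatrix}\alpha I&0\\-\delta A&\rho I\end{pmatrix}.$$

Both $A\bar x^k$ and $Ax^{k+1}$ are linear combinations of $Ax^k$ and $A(x^k-\tilde x^k)$. An iteration therefore needs only one product with $A$ and one with $A^T$.

Define the symmetric matrix $H$ by

$$\langle u,Hu\rangle=\frac1\alpha\big(\|x\|^2-\theta\|Ax\|^2\big)+\frac1\rho\|y+Ax\|^2.$$

The choice of $\delta$ gives

$$\langle u,HGd\rangle=\langle x,p\rangle-\theta\langle Ax,Ap\rangle+\langle y+Ax,q+\theta Ap\rangle=\langle u,Md\rangle,$$

so $HG=M$. Both $H$ and $M+M^T$ may be indefinite, so the contraction argument of [5,10] does not apply. We compensate by using the monotonicity of $\mathcal P$ between consecutive predictors, with a weight $\kappa$. Inequalities between consecutive iterates also underlie the enlarged step sizes in [3,13]. Here the two different lengths $\alpha$ and $\rho$ allow the weight to be large.

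Put

$$\beta:=1+\theta(1-\rho),\qquad\beta_0:=\beta-\kappa\rho\alpha,\qquad\beta_1:=\beta+\kappa\rho(2-\alpha),$$

$$\omega_0:=\frac{\beta_0^2}{2-\rho}-\delta(\theta+2\kappa\alpha),\qquad\omega_1:=\frac{\beta_1^2}{2-\rho}-\delta\big(\theta-2\kappa(2-\alpha)\big),$$

and define $V(u,d):=\langle u,Hu\rangle+\langle p,\Pi p\rangle$, where

$$\Pi:=\Big(\kappa\alpha-1+\frac\alpha2\Big)I+\Big(\kappa\delta(1-\alpha)-\frac{\theta\delta}2+\frac{\beta_0\beta_1}{2(2-\rho)}\Big)A^TA.$$

**Lemma 3.1** *Let $\kappa\in\mathbb R$, and let $(u,d)$ and $(u^+,d^+)$ be any pairs with $u^+=u-Gd$. Set $\bar p=(p^++p)/2$, $\hat p=(p^+-p)/2$ and $\Lambda=\langle\xi^+-\xi,\tilde x^+-\tilde x\rangle$. Then*

$$V(u,d)-V(u^+,d^+)=2\Gamma(u,d)+2\kappa\Lambda+E, \tag{3.2}$$

*where*

$$\begin{aligned}E:={}&(2-\rho)\Big\|q+\frac{A(\beta_0\bar p-\beta_1\hat p)}{2-\rho}\Big\|^2+(2-\alpha)\|\bar p\|^2-\omega_0\|A\bar p\|^2\\&+(2-\alpha)(1+4\kappa)\|\hat p\|^2-\omega_1\|A\hat p\|^2.\end{aligned}$$

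*Proof* From $HG=M$ and (2.3),

$$\begin{aligned}\langle u,Hu\rangle-\langle u^+,Hu^+\rangle&=2\Gamma+\langle2d-Gd,Md\rangle\\&=2\Gamma+(2-\alpha)\|p\|^2+\theta\delta\|Ap\|^2+2\beta\langle q,Ap\rangle+(2-\rho)\|q\|^2.\end{aligned} \tag{3.3}$$

By (2.2),

$$\xi^+-\xi=2\hat p+A^T(\delta Ap-\rho q),\qquad\tilde x^+-\tilde x=-\alpha\bar p-(2-\alpha)\hat p, \tag{3.4}$$

and so

$$-2\Lambda=\big\langle4\hat p+2\delta A^TAp-2\rho A^Tq,\ \alpha\bar p+(2-\alpha)\hat p\big\rangle.$$

Add $\kappa$ times this identity to (3.3), and substitute $p=\bar p-\hat p$. Apart from $2\Gamma$, the terms on the right that contain $q$ are

$$(2-\rho)\|q\|^2+2\langle q,A(\beta_0\bar p-\beta_1\hat p)\rangle.$$

Their sum is the first term of $E$ minus $\|A(\beta_0\bar p-\beta_1\hat p)\|^2/(2-\rho)$. After this substitution, the terms quadratic in $\bar p$ alone or in $\hat p$ alone make up the rest of $E$. The mixed terms are

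$$\big(4\kappa\alpha-2(2-\alpha)\big)\langle\bar p,\hat p\rangle+\Big(4\kappa\delta(1-\alpha)-2\theta\delta+\frac{2\beta_0\beta_1}{2-\rho}\Big)\langle A\bar p,A\hat p\rangle.$$

They equal $4\langle\bar p,\Pi\hat p\rangle=\langle p^+,\Pi p^+\rangle-\langle p,\Pi p\rangle$, which proves (3.2). □

The form of $E$ leads to two concave quadratic functions of $\kappa$:

$$g_0(\kappa):=2-\alpha-a^2\omega_0,\qquad g_1(\kappa):=(2-\alpha)(1+4\kappa)-a^2\omega_1.$$

We call $(\alpha,\rho)$ *admissible* if (3.1) holds and

$$g_0(\kappa)>0\ \text{ and }\ g_1(\kappa)>0\quad\text{for some }\kappa\ge0. \tag{3.5}$$

For an admissible pair we fix such a $\kappa$. Since $\|A\|\le a$, the last four terms of $E$ sum to at least $c(\|\bar p\|^2+\|\hat p\|^2)$. The first term then controls $q$, and we get

$$E\ge c\big(\|d\|^2+\|p^+\|^2\big). \tag{3.6}$$

For $\alpha=\rho=1$ and $\kappa=0$, (3.5) is the condition of [9]. For $\alpha=\rho=\theta=1$ and $\kappa=1/2$, it is $a^2<4/3$. The next theorem shows that admissible pairs always exist.

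**Theorem 3.1** *For every $\theta\in\mathbb R$ and $a>0$, each pair $(\alpha,\rho)$ satisfying (1.6) is admissible.*

*Proof* Let $\vartheta=1+|\theta|$ and $\kappa=\vartheta^2/\alpha^2$. From (1.6),

$$\alpha\le1,\quad\alpha a^2\le1,\quad\alpha a\le\tfrac12,\quad\rho\le\tfrac13,\quad\tfrac23\alpha\le\delta\le\tfrac43\alpha.$$

In particular (3.1) holds. Moreover, $|\beta|\le\vartheta$ and $|\theta|\le\vartheta^2/4\le\kappa/4$.

Since $\kappa\rho\alpha\le\vartheta/3$, we have $|\beta_0|\le4\vartheta/3$. Also $\theta+2\kappa\alpha\ge7\vartheta^2/(4\alpha)$. Thus

$$\omega_0\le\tfrac{16}{15}\vartheta^2-\tfrac76\vartheta^2<0,$$

and $g_0(\kappa)>0$.

Next, $a\vartheta\le\sqrt\kappa/2$ and $\kappa\rho a\le\sqrt\kappa/3$, so $a|\beta_1|\le\frac76\sqrt\kappa$. Using $a^2\delta\le4/3$ and $2-\alpha\ge1$, we find

$$a^2\omega_1\le\tfrac{49}{60}\kappa+\tfrac13\kappa+\tfrac83\kappa(2-\alpha)<4\kappa(2-\alpha).$$

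Hence $g_1(\kappa)>0$. □

Although $V$ may be indefinite, it is positive on the cone $\mathcal C$. We show this by a homotopy, in the spirit of the stability argument of Megretski and Rantzer [15].

**Lemma 3.2** *If $(\alpha,\rho)$ is admissible, then*

$$c\|u\|^2\le V(u,d)\le C\|u\|^2\qquad\text{for all }(u,d)\in\mathcal C. \tag{3.7}$$

*Proof* The upper bound follows from Lemma 2.1(ii).

Fix $(u^\circ,d^\circ)\in\mathcal C$, and let $J_1,J_2$ be linear resolvents given by Lemma 2.1(iii). For $t\in[0,1]$, the maps $tJ_1,tJ_2$ are again resolvents. Let $d_t(u)$ be the corresponding residual, which is linear in $u$ and continuous in $t$. Put

$$S_tu:=u-Gd_t(u),\qquad W_t(u):=V(u,d_t(u)).$$

If $\tilde x=tJ_1z$ and $\xi=z-\tilde x$, firm nonexpansiveness gives

$$\langle\xi,\tilde x\rangle\ge t(1-t)\|J_1z\|^2\ge(1-t)\|\tilde x\|^2.$$

The same holds for $(\tilde y,\eta)$. By monotonicity, $\Lambda\ge0$ for the pairs $(u,d_t(u))$ and $(S_tu,d_t(S_tu))$. So (3.2) and (3.6) yield

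$$W_t(u)\ge W_t(S_tu)+c\|d_t(u)\|^2+2(1-t)\|u-d_t(u)\|^2. \tag{3.8}$$

The matrix $S_0=I-G$ has eigenvalues $1-\alpha$ and $1-\rho$, both in $(-1,1)$. Therefore $W_0(u)\ge\lim_jW_0(S_0^ju)=0$.

For $t<1$, (3.8) shows that if the quadratic form $W_t$ is positive semidefinite, then it is positive definite. The set of $t\in[0,1)$ for which $W_t$ is positive semidefinite is thus nonempty, open and closed in $[0,1)$. It is the whole interval, and by continuity $W_1$ is positive semidefinite. Now (3.8) with $t=1$ gives $V(u^\circ,d^\circ)\ge c\|d^\circ\|^2$.

If $(u,0)\in\mathcal C$, the two inequalities defining $\mathcal C$ force $\langle y,Ax\rangle=0$. In that case

$$V(u,0)=\frac1\alpha\|x\|^2+\frac\delta{\alpha\rho}\|Ax\|^2+\frac1\rho\|y\|^2.$$

Hence $V>0$ on $\mathcal C\setminus\{0\}$, for every matrix $A$ with $\|A\|\le a$.

Finally, $V$ and the inequalities defining $\mathcal C$ involve only the inner products among $x,p$ and those among $y,q,Ax,Ap$. Restricting to the spans of these vectors, and padding with zeros if necessary, we may assume $L=2$ and $N=4$. The triples $(A,u,d)$ with $\|A\|\le a$, $(u,d)\in\mathcal C$ and $\|u\|=1$ then form a compact set. On it $V$ has a positive minimum, which proves the lower bound. □

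**Theorem 3.2** *Let $\theta\in\mathbb R$ and $\tau,\sigma>0$ be arbitrary, and let $(\alpha,\rho)$ be admissible, for instance as in (1.6). Then the sequences $\{u^k\}$ and $\{\tilde u^k\}$ of Algorithm 3.1 converge to a solution of (1.2).*

*For problem (1.1), let $(x_n^{\rm av},y_n^{\rm av})=\frac1n\sum_{k<n}\tilde u^k$. Then, for every solution $u^*$ and every $u=(x,y)\in\mathcal X\times\mathcal Y$,*

$$\Phi(x,y_n^{\rm av})-\Phi(x_n^{\rm av},y)\le\frac Cn\|u^0-u^*\|\big(\|u^0-u^*\|+\|u-u^*\|\big). \tag{3.9}$$

*Proof* Let $u^*$ be a solution. By Lemma 2.1, $(u^k-u^*,d^k)\in\mathcal C$. Denote the values of $V$ and $\Gamma$ at this pair by $V_k$ and $\Gamma_k$, so that $\Gamma_k\ge0$. Subtracting $u^*$ does not change the increments of $\xi$ and $\tilde x$, so $\Lambda\ge0$ by the monotonicity of $\mathcal P$. From (3.2) and (3.6),

$$V_{k+1}\le V_k-2\Gamma_k-c\|d^k\|^2. \tag{3.10}$$

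Together with (3.7), this gives

$$\|u^k-u^*\|\le C\|u^0-u^*\|,\qquad\sum_k\big(\Gamma_k+\|d^k\|^2\big)\le C\|u^0-u^*\|^2. \tag{3.11}$$

Thus $d^k\to0$, and $\{u^k\}$ has a cluster point $u^\infty$. By continuity $d(u^\infty)=0$, so $u^\infty$ is a solution. Now take $u^*=u^\infty$. The sequence $V_k$ is nonincreasing, and by (3.7) it tends to zero along a subsequence. Hence $V_k\to0$, and both $u^k$ and $\tilde u^k$ tend to $u^\infty$.

For (1.1), the inclusion $Md^k\in T(\tilde u^k)$ and the convex-concave structure of $\Phi$ give

$$\Phi(x,\tilde y^k)-\Phi(\tilde x^k,y)\le\langle\tilde u^k-u,Md^k\rangle=\Gamma_k+\langle u^*-u,H(u^k-u^{k+1})\rangle.$$

Summing over $k<n$ and using (3.11) and Jensen's inequality proves (3.9). □

For the residual, (3.11) gives $\min_{k<n}\|d^k\|=O(n^{-1/2})$. For a nonexpansive iteration, Halpern's anchoring improves this order to $1/n$ [14]. Our estimate (3.10) does not provide nonexpansiveness. We instead adapt the recursive regularization of Allen-Zhu [1], which was applied to minimax problems in [8]. The anchors enter only the correction, and the predictor is unchanged.

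**Algorithm 3.2** Choose $u^0$ and an integer $\ell\ge0$, and put $\varepsilon_j=2^j/4^\ell$. For $j=0,\dots,\ell$, let $v^j$ be the current iterate and perform $(j+1)/\varepsilon_j$ iterations of

$$u^{k+1}=u^k-Gd^k-\sum_{i=0}^j\varepsilon_i(u^k-v^i).$$

The total number of iterations is $n=4^\ell\sum_{j\le\ell}(j+1)2^{-j}\le4^{\ell+1}$. The only additional storage is the vector $\sum_i\varepsilon_iv^i$.

**Theorem 3.3** *Let $\theta\in\mathbb R$ and $\tau,\sigma>0$ be arbitrary, and let $(\alpha,\rho)$ be admissible. For every solution $u^*$ of (1.2), the last iterate of Algorithm 3.2 satisfies*

$$\|u^n-\tilde u^n\|+\operatorname{dist}\big(0,T(\tilde u^n)\big)\le\frac Cn\|u^0-u^*\|.$$

*Proof* By Lemma 2.1(i), it suffices to show $\|d^n\|\le C4^{-\ell}\|u^0-u^*\|$. Put

$$D_j(u):=Gd(u)+\sum_{i\le j}\varepsilon_i(u-v^i),\qquad\lambda_j:=\sum_{i\le j}\varepsilon_i,$$

so that $\varepsilon_j\le\lambda_j\le2^{1-\ell}$. Lipschitz continuity gives $\|u^{k+1}-u^*\|\le C\max_{i\le k}\|u^i-u^*\|$. This proves the claim for $\ell$ below any fixed bound. We may therefore assume that all $\lambda_j$ are smaller than a suitable constant in $(0,1)$. Within stage $j$ we write $\lambda=\lambda_j$.

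*Step 1: $D_j$ has a unique zero.* For any $u,u'$, set $e=u-u'$, $d=d(u)-d(u')$ and

$$h=D_j(u)-D_j(u')=Gd+\lambda e.$$

Then $(e,d)\in\mathcal C$ and $Md=H(h-\lambda e)$. The inequality $\Gamma(e,d)\ge0$ gives

$$\lambda\langle e,He\rangle\le C\|e\|\|h\|+C\|d\|^2.$$

By (3.7), $\langle e,He\rangle\ge c\|e\|^2-C\|d\|^2$. Also $\|d\|\le C(\|h\|+\lambda\|e\|)$, because $\|G^{-1}\|\le C$. Hence

$$c\lambda\|e\|^2\le C\big(\|e\|\|h\|+\|h\|^2+\lambda^2\|e\|^2\big).$$

For small $\lambda$, the last term can be absorbed on the left. Multiplying by $\lambda$ and solving the resulting quadratic inequality for $\lambda\|e\|$, we get

$$\lambda_j\|u-u'\|\le C\|D_j(u)-D_j(u')\|. \tag{3.12}$$

So the continuous map $D_j$ is injective and has closed range. Its range is also open, by invariance of domain. Thus $D_j$ is bijective, and we denote its zero by $w^j$.

*Step 2: stage $j$ approaches $w^j$ linearly.* Let $e=u^k-w^j$ and $d=d^k-d(w^j)$, and let $e^+,d^+$ be the same quantities one iteration later. Both pairs lie in $\mathcal C$, and

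$$e^+=e'-\lambda e,\qquad\text{where } e':=e-Gd.$$

Put $m=(\|d\|^2+\|p^+\|^2)^{1/2}$, and apply Lemma 3.1 to $(e,d)$ and $(e',d^+)$. The two increments (3.4) have norm at most $Cm$. They differ by at most $C\lambda\|e\|$ from the increments along the actual iterates, whose inner product is nonnegative. Therefore $\Lambda\ge-C\lambda\|e\|m-C\lambda^2\|e\|^2$, and

$$V(e',d^+)\le V(e,d)-cm^2+C\lambda\|e\|m+C\lambda^2\|e\|^2.$$

Furthermore,

$$V(e^+,d^+)=V(e',d^+)-2\lambda\langle e,He'\rangle+\lambda^2\langle e,He\rangle.$$

Since $\|p\|\le C\|e\|$, we have

$$\langle e,He'\rangle=V(e,d)-\langle p,\Pi p\rangle-\langle e,Md\rangle\ge V(e,d)-C\|e\|m.$$

Combine the last three displays, maximize over $m$, and use (3.7). For small $\lambda$ this yields

$$V(e^+,d^+)\le(1-2\lambda+C\lambda^2)V(e,d)\le(1-\lambda)V(e,d).$$

Stage $j$ has $(j+1)/\varepsilon_j$ iterations. With $v^{\ell+1}:=u^n$, we conclude that

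$$\|v^{j+1}-w^j\|\le C\exp\!\big(-\tfrac{j+1}2\big)\,\|v^j-w^j\|. \tag{3.13}$$

*Step 3: the stages together.* Put $w^{-1}=u^*$ and $r_j=\|v^j-w^{j-1}\|$. Since $D_j(w^{j-1})=\varepsilon_j(w^{j-1}-v^j)$, inequality (3.12) gives $\|w^j-w^{j-1}\|\le Cr_j$. Hence $\|v^j-w^j\|\le Cr_j$, and (3.13) gives

$$r_{j+1}\le C\exp\!\big(-\tfrac{j+1}2\big)\,r_j.$$

This factor is at most $1/4$ beyond an index that depends only on $C$. It follows that $r_j\le C4^{-j}r_0$. Moreover $\|v^{j+1}-v^j\|\le r_{j+1}+Cr_j$, so $\|u^n-v^i\|\le C4^{-i}r_0$. Since $D_\ell$ is Lipschitz continuous and vanishes at $w^\ell$,

$$\|Gd^n\|\le\|D_\ell(u^n)\|+\sum_{i\le\ell}\varepsilon_i\|u^n-v^i\|\le Cr_{\ell+1}+C4^{-\ell}r_0\sum_{i\le\ell}2^{-i}\le C4^{-\ell}r_0.$$

As $r_0=\|u^0-u^*\|$ and $\|G^{-1}\|\le C$, the proof is complete. □

When $A=0$, the predictor merely evaluates resolvents. In that setting, Park and Ryu [16] showed that no deterministic method has a dimension-independent residual bound of smaller order than $1/n$. The order in Theorem 3.3 is therefore optimal. We make no such claim for its constant.

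## 4 Examples of nonconvergence

We first show that two simpler corrections already fail on (1.1). Take $\mathcal X=\mathcal Y=\mathbb R$, $A=a$, $B=0$ and $\tau=\sigma=1$. The only solution is $0$, and

$$d(u)=\big(-ay,\ ax+(1+\theta)a^2y\big)$$

is a linear bijection.

- If $(1+\theta)^2a^2>4$, the form $\langle d,Md\rangle$ vanishes on two lines, at most one of which is $\ker M$. The correction (2.1) of [5] then stalls at points that are not solutions.
- If $\delta=0$, the iteration matrix of (1.5) has determinant $1+\rho a^2(\alpha-1-\theta)$. For $\theta\le-1$ this exceeds $1$ for all $\alpha,\rho>0$, so some orbits are unbounded.

We now prove that the conditions of Section 3 are exact for the class (1.2). The examples are planar rotations, a device also used by Ryu [18] for splitting methods.

**Theorem 4.1** *Fix $\theta\in\mathbb R$, $\tau,\sigma,a>0$, $\alpha,\rho\in(0,2)$ and $\delta\ge0$. The following are equivalent.*

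(i) *The iteration (1.3), (1.5) converges from every starting point, for every solvable problem (1.2) with $\tau\sigma\|A^TA\|\le a^2$, in all dimensions.*

(ii) *$\delta=\alpha-\theta\rho$, and (3.5) holds.*

*If (ii) fails, there is a counterexample with $L=N=2$ and linear resolvents.*

*Proof* Theorem 3.2 shows that (ii) implies (i).

For the converse, identify $\mathbb R^2$ with $\mathbb C$, with inner product $\operatorname{Re}(v\overline w)$, and let $A=aI$. Given $z\ne1$ with $|z|=1$, and $q\in\mathbb C$, put

$$d=(1,q),\qquad u=\frac{Gd}{1-z}\ne0.$$

Suppose that $(u,d)\in\mathcal C$. The resolvents in Lemma 2.1(iii) can then be chosen as multiplications by complex numbers. For the resulting problem, $0$ is a solution and $d(z^ku)=z^kd$. Since $u-Gd=zu$, the iterates from $u$ are $z^ku$, and they do not converge. It remains to choose $z$ and $q$ so that $(u,d)\in\mathcal C$.

*Case 1: $\delta\ne\alpha-\theta\rho$.* For real $t$, define $z$ by $1/(1-z)=\frac12+it$, so that $|z|=1$. Take $q=\delta a/\rho+\epsilon+i$ with $\epsilon$ real. Then $x=\alpha(\frac12+it)$ and $y=\rho(\frac12+it)(\epsilon+i)$, and

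$$\langle\xi,\tilde x\rangle=\frac\alpha2-1+a\rho t+a\rho\epsilon\Big(\alpha\big(\tfrac14+t^2\big)-\tfrac12\Big).$$

For large $|t|$, this vanishes for some $\epsilon=O(1/|t|)$. With that choice, (2.3) gives

$$\langle\eta,\tilde y\rangle=\Gamma(u,d)=t\langle iGd,Md\rangle+O(1)=ta(\alpha-\theta\rho-\delta)+O(1).$$

This is positive when $|t|$ is large and $t$ has the appropriate sign.

*Case 2: $\delta=\alpha-\theta\rho$ and (3.5) fails.* Put $g_s=(1-s)g_0+sg_1$ for $s\in[0,1]$. We first find $s\in(0,1]$ and $\kappa_*\ge0$ with

$$g_s'(\kappa_*)=0,\qquad g_s(\kappa_*)\le0. \tag{4.1}$$

Let $\mu:=\beta\rho+\delta(2-\rho)$. Then $\mu=\delta+1-(1-\alpha)(1-\rho)>0$, and

$$g_0(0)=g_1(0),\qquad g_0'(0)=\frac{2a^2\alpha\mu}{2-\rho}>0.$$

At $\kappa=\mu/(\alpha\rho^2)>0$ we have

$$\omega_0=-\frac{\delta}{\rho^2}\big(\alpha(2-\rho)+2\rho\big)\le0,$$

so $g_0$ is positive there.

If two finite concave functions are nowhere simultaneously positive on a convex set, then some convex combination of them is nonpositive on that set [17, Theorem 21.1]. So $g_s\le0$ on $[0,\infty)$ for some $s$, and $s\neq0$ by the preceding computation.

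If $g_s'(0)\ge0$, the maximizer $\kappa_*$ of the strictly concave quadratic $g_s$ is nonnegative and satisfies (4.1). If $g_s'(0)<0$, decrease $s$ until $g_s'(0)=0$. The new $s$ is still positive and $g_s(0)$ is unchanged, so (4.1) holds with $\kappa_*=0$.

Now choose $z$ with $|z|=1$ and $|z-1|^2=4s$. Apply Lemma 3.1 to $(u,d)$ and $(zu,zd)$. The two values of $V$ agree, $|\bar p|^2=1-s$ and $|\hat p|^2=s$. Thus, for every real $\kappa$,

$$-2\Gamma-2\kappa\Lambda=(2-\rho)|q-q(\kappa)|^2+g_s(\kappa),\qquad q(\kappa):=-\frac{a(\beta_0\bar p-\beta_1\hat p)}{2-\rho}.$$

Fix $q=q(\kappa_*)$, and note that $\Gamma$ and $\Lambda$ do not depend on $\kappa$. Differentiating at $\kappa_*$ and using (4.1) gives $\Lambda=0$. Evaluating at $\kappa_*$ then gives $\Gamma\ge0$. Since $\Lambda=4s\langle\xi,\tilde x\rangle$, we obtain $\langle\xi,\tilde x\rangle=0$ and $\langle\eta,\tilde y\rangle=\Gamma\ge0$. Hence $(u,d)\in\mathcal C$. □

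For the plain relaxation, $\alpha=\rho\in(0,2)$ and $\delta=0$, so Theorem 4.1 forces $\theta=1$. Condition (3.5) then becomes

$$a\Big|1-\frac{\kappa\rho^2}{2-\rho}\Big|<1,\qquad a^2(1+\kappa\rho)^2<1+4\kappa.$$

If $a\ge2$, the first inequality gives $\kappa\rho^2>1-\rho/2$. Then $4(1+\kappa\rho)^2>4+4\kappa$, which contradicts the second. So the plain relaxation also requires $a<2$, as stated in the introduction.

## 5 Conclusion

With the correction (1.5)–(1.6), the primal-dual predictor yields a convergent method for every real $\theta$ and all positive $\tau,\sigma$. Condition (1.4) is not needed, and the result covers all solvable inclusions (1.2). These include the generic saddle-point problems with bilinear coupling that lie outside the analysis of [5]. Anchoring the correction gives a final residual of order $1/n$.

The rule (1.6) needs an upper bound on $\|A\|$, and its step lengths shrink as $\tau\sigma\|A^TA\|$ grows. Condition (3.5) is exact for the whole class (1.2), but longer steps may be possible on the subclass (1.1). We report no numerical experiments and make no claim about practical speed.
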